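# Boosting in Truly Nested PN Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting has been pictured as a process that discards examples, like a covering rule learner, and so moves through nested PN spaces. This paper determines when the picture can be taken literally, with no discarded example ever shown to the base learner again. Let $\gamma$ be the edge and $\varepsilon$ the target error. If the base learner only guarantees an edge, then $(1/\varepsilon)^{\Theta(1/\gamma)}$ examples are needed and AdaBoost is optimal up to the constant in the exponent. If it returns a best base classifier, a new algorithm succeeds with polynomially many examples and $O(\gamma^{-2}\ln\frac1{\gamma\varepsilon})$ calls. In this case the largest fraction of the data that can be retained in the worst case is $\exp\big(-\Theta\big(\sqrt{\ln\frac1\varepsilon\,\ln\frac1{\gamma\varepsilon}}\big)\big)$. For $\varepsilon\le\gamma$, matching bounds are proved for every optimization error between $0$ and $\gamma/2$. They locate the transition at an error of order $\gamma^2$.

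## 1 Introduction

Boosting and covering both direct a base learner to the examples that earlier models have not explained. A covering algorithm removes examples for good, so its training sets form a chain of nested PN spaces [1]. Scholz [2] drew the same picture for AdaBoost [3] and its stratifying variant Ada²Boost, reading their loss of weight as a random removal of examples.

In that picture the sizes of the spaces decrease, but their contents are not nested. Misclassified examples gain weight, so discarded examples must return. This can be repaired by scaling all weights down until none increases. The training set then shrinks by a factor of $(1/\varepsilon)^{\Theta(1/\gamma)}$, which exhausts any realistic sample. This paper asks whether that loss is a property of AdaBoost or of boosting itself.

Earlier work connects the two paradigms in other ways. SLIPPER [4] replaces covering by reweighting. Hatano and Warmuth [5] study boosters that behave like covering on base classifiers with one-sided error. Boosting by filtering [6] rejects examples but draws fresh ones in every iteration. Without the nesting requirement, the optimal sample size is of order $d/(\gamma^2\varepsilon)$ for VC dimension $d$ [7]. For nested training sets and two-sided errors, no bound better than the exponential one above appears to be known.

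The answer depends on whether the base learner returns a good classifier or the best one, a distinction that the standard analysis of boosting does not use. Call $L$ the *depth* of a booster if its innermost PN space retains a fraction $e^{-L}$ of the data. The optimal depths are as follows.

| Base learner returns | Optimal depth |
|---|---|
| any classifier with edge at least $\gamma$ | $\Theta\big(\frac1\gamma\ln\frac1\varepsilon\big)$ |
| a classifier with edge within $\zeta\le\gamma/2$ of the best, for $\varepsilon\le\gamma$ | $\Theta\big((1+\frac{\zeta}{\gamma^2})\ln\frac1\varepsilon\big)$ |
| a best classifier | $\Theta\big(\sqrt{\ln\frac1\varepsilon\,\ln\frac1{\gamma\varepsilon}}\big)$ |

The last row applies to exhaustive search over decision stumps or short rules. For such learners boosting can be carried out by deletions alone, and for fixed $\varepsilon$ the training set shrinks by less than any power of $1/\gamma$. AdaBoost and Ada²Boost do not achieve this.

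Sec. 2 fixes the model, Sec. 3 presents the algorithm, and Sec. 4 proves the lower bounds.

## 2 Formal framework and basic properties

The training set $\mathcal E$ consists of $m$ i.i.d. examples $(x,y)\in\mathcal X\times\{+1,-1\}$. Base classifiers come from a finite class $\mathcal H$ of functions $\mathcal X\to\{+1,-1\}$. The average of a function $f$ over $\mathcal E$ is written $\langle f\rangle$, and $z_+:=\max\{z,0\}$. Throughout, $0<\gamma\le1/4$, $0<\varepsilon\le1/100$, and

$$I:=\ln\frac1\varepsilon,\qquad K:=\ln\frac1\gamma,\qquad \Lambda:=\sqrt{I(I+K)}.$$

All constants hidden in asymptotic notation are absolute.

**Definition 1.** *For example weights $w\ge0$ with $W:=\langle w\rangle>0$, the* edge *of $h$ is $\langle w\,yh\rangle/W$. The best unnormalized edge is*

$$F(w):=\max_{h\in\mathcal H}\langle w\,yh\rangle .$$

*A data distribution is* $\gamma$-learnable *if every distribution on its support admits an $h\in\mathcal H$ with edge at least $\gamma$.*

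The function $F$ is convex, and $F(w)\ge\gamma W$ for $\gamma$-learnable data. The PN space of $w$ is the rectangle whose sides $P$ and $N$ are the total weights of the two classes, so $P+N=mW$.

**Definition 2.** *A base learner receives weights and returns some $h\in\mathcal H$. It is* $\gamma$-weak *if the edge of $h$ is always at least $\gamma$, and* $\zeta$-optimal *if always $\langle w\,yh\rangle\ge F(w)-\zeta W$. A $0$-optimal learner is called* exact.

A base learner may choose among the admissible answers in any way, also depending on earlier calls.

**Definition 3.** *A* booster *is a possibly randomized algorithm that sees the training labels, calls the base learner, and sees the predictions of the returned classifiers on $\mathcal E$. It outputs an arbitrary function of the returned classifiers. It* succeeds *if the output has generalization error at most $\varepsilon$ with probability at least $1/2$.*

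*The booster is* nested *if the weights of its calls satisfy $1\ge w_1\ge w_2\ge\dots$ on every example. It has* depth *at most $L$ if no call has $W<e^{-L}$. It is* discarding *if it is nested and all weights are $0$ or $1$.*

Nested weights are survival probabilities. A discarding booster presents a decreasing chain of unweighted subsets, and its depth is at most $\ln m$. The *optimal depth* for a type of base learner is the infimum of the depths of nested boosters that succeed for every $\mathcal H$, every $\gamma$-learnable distribution and every learner of that type, once $m$ is large enough.

Depth limits how far the training distribution can move.

**Proposition 1.** *If $w'\le w$ and $|u|\le1$, then*

$$\left|\frac{\langle wu\rangle}{W}-\frac{\langle w'u\rangle}{W'}\right|\le2\ln\frac W{W'} .$$

*Proof.* The distribution given by $w$ is a mixture that contains the one given by $w'$ with coefficient $W'/W$. The difference is therefore at most $2(1-W'/W)\le2\ln(W/W')$. ∎

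## 3 Nested boosting

### 3.1 AdaBoost

AdaBoost is nested if it is written so that it only lowers the weights of correctly classified examples. Its standard analysis [3] gives the following baseline.

**Proposition 2.** *With a $\gamma$-weak learner, a nested booster reaches training error $\varepsilon$ in $\lceil2I/\gamma^2\rceil$ calls and with depth at most $6I/\gamma$.*

*Proof.* After each call, multiply the weights of the correctly classified examples by $\mu:=(1-\gamma)/(1+\gamma)\ge e^{-3\gamma}$. After $t$ calls, $W\le(1-\gamma)^t$. An example on which the majority vote is wrong or tied has weight at least $\mu^{t/2}$. So the training error is at most $(1-\gamma^2)^{t/2}$. At most $2I/\gamma^2$ updates precede the last call, and all weights are then at least $e^{-6I/\gamma}$. ∎

Each step costs depth of order $\gamma$ and lowers the logarithm of the error bound only by order $\gamma^2$. Sec. 4 shows that an exact base learner does not cure this.

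### 3.2 NestBoost

The algorithm in Fig. 1, called *NestBoost*, keeps two weights $w(x,+1)$ and $w(x,-1)$ for each instance. Both only decrease. A training example $(x,y)$ has weight $w(x,y)$. The prediction for $x$ is the label with the *smaller* weight, and ties count as errors. For a new instance the two weights are computed by replaying the updates.

The algorithm combines three ideas.

**Accumulated votes.** Examples are discarded at a rate given by the vote $G$ of all classifiers of the current phase. Unrelated classifiers largely cancel in $G$, which keeps the rate low. If they do not cancel, optimality of the base learner forces $F$ to drop.

**Damping by area.** The rate at $x$ is damped according to $w(x,+1)\,w(x,-1)$, which may be viewed as the area of a local PN space. This spares regions that have already been thinned out in both classes.

**Look-ahead.** The base learner is called at weights extrapolated $M$ steps ahead, which divides the effect of its optimization error by $M$. For an exact learner, $M=1$.

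The first idea is a form of momentum [8], and its analysis uses the potential inequality of regret matching [9]. Slowly moving query points are known in convex optimization [10, 11], and the look-ahead resembles the interpolation in [12]. Those methods do not keep the queries decreasing in every coordinate.

For a $\zeta$-optimal learner with $\zeta\le\gamma/6000$, set

$$T:=\Big\lceil\frac{10^6}{\gamma^2}\Big\rceil,\quad \beta:=\frac{24}T,\quad \alpha:=\frac{\beta^2}\gamma,\quad M:=\max\Big\{1,\frac{20T\zeta}\gamma\Big\},\quad \theta:=\frac I{200\Lambda}.$$

Since $I/(I+K)\ge1/(1+K)\ge\gamma$, we have $\gamma/200\le\theta\le1/200$. It follows that

$$\frac{T\alpha}2\le\frac\gamma{20},\qquad \frac{T\zeta}M\le\frac\gamma{20},\qquad \beta M\le0.08,\qquad \alpha T\le\frac\theta2. \tag{1}$$

The damping uses the current value of

$$\rho(x):=\big(w(x,+1)\,w(x,-1)\big)^{(1+\theta)/2}.$$

```
w(x,+1) := w(x,−1) := 1 for all x;   b := U := c := 1
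repeat                                            // one phase
    τ := b/(γθ²U);   G := 0;   B := b
    for t = 0 to T−1 do
        if training error ≤ ε then halt
        κ(x)   := min{1, ρ(x)/τ}                  // damping
        s(x,y) := min{α·κ(x)·(y·G(x))₊, 1/(2M)}   // discarding rate
        q := w·(1 − M·s)                          // look-ahead
        h ← base learner(E, c·q)
        B := (1 − 1/M)·B + (⟨q·y·h⟩ + ζb/γ)/M
        w := w·(1 − s);   G := G + h;   c := c·exp(−2Mα)
        if B ≤ b/1.1 then leave the for loop
    end for
    if B ≤ b/1.1 then  b := b/1.1;  U := U·exp(8θ²)      // short phase
                 else  b := 1.1·b;  U := U·exp(−24θ²)    // full phase
    c := c·exp(−2MαT)
Output: predict the label y with the smaller w(x,y)
```

**Fig. 1.** NestBoost for $y\in\{+1,-1\}$

Within a phase, a subscript $t$ denotes the value at the start of iteration $t$ or the value computed in that iteration.

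**Proposition 3.** *NestBoost is nested.*

*Proof.* The first call has unit weights. Fix an example. If $yG_t(x)\le0$, then $q_t=w_t\ge q_{t+1}$.

Otherwise write $s=s_t$. The weight $w(x,-y)$ does not change, so $\kappa_{t+1}\ge(1-s)\kappa_t$. The margin $yG$ falls by at most one, which gives $s_{t+1}\ge(1-s)s-\alpha$. Since $Ms\le1/2$,

$$\frac{q_{t+1}}{q_t}\le(1-s)\,\frac{1-Ms+Ms^2+M\alpha}{1-Ms}\le(1-s)(1+s+2M\alpha)\le1+2M\alpha .$$

If iteration $t$ ends a phase, the next value of $q$ is at most $w_t\le(1+2Ms_t)q_t\le(1+2M\alpha T)q_t$. In both situations the decrease of $c$ offsets the increase of $q$. ∎

### 3.3 An analysis of the nested spaces

Besides $W=\langle w\rangle$, the analysis tracks

$$v(x,y):=\frac{w(x,y)}{\rho(x)}=w(x,y)^{(1-\theta)/2}\,w(x,-y)^{-(1+\theta)/2},\qquad V:=\langle v\rangle .$$

A misclassified example has $w(x,y)\ge w(x,-y)$, and hence $v\,w^\theta\ge1$. Hölder's inequality gives

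$$(\text{training error})^{1+\theta}\le V\,W^\theta . \tag{2}$$

So as long as $V$ is not large, the PN space cannot become small unless the error does. The next proposition shows that $b$ and $U$ are valid upper bounds on $F$ and $V$.

**Proposition 4.** *Let the data be $\gamma$-learnable and the learner $\zeta$-optimal, with $\zeta\le\gamma/6000$. Then $F(w)\le b$ and $V\le U$ at the start of every phase, and $V\le e^{8\theta^2}U$ throughout the phase.*

*Proof.* The first two bounds hold initially. Assume that they hold at the start of some phase. By $\gamma$-learnability, $W\le b/\gamma$ during the whole phase. Write

$$u_t:=yh_t,\qquad z_t:=yG_t,\qquad r_t:=\langle q_tu_t\rangle,\qquad d_t:=\langle w_ts_tu_t\rangle ,$$

so that $r_t=\langle w_tu_t\rangle-Md_t$.

*Step 1: the best edge.* We have $w_{t+1}=(1-1/M)w_t+q_t/M$ and $F(q_t)\le r_t+\zeta b/\gamma$. Convexity of $F$ and induction give $F(w_t)\le B_t$. Therefore $r_t\le B_t-Md_t$, and

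$$B_{t+1}\le B_t-d_t+\frac{\zeta b}{\gamma M}. \tag{3}$$

*Step 2: the energy of the vote.* Define

$$\varphi(\kappa,z):=\max_{0\le s\le1/(2M)}\Big(sz-\frac{s^2}{2\alpha\kappa}\Big),\qquad \Omega_t:=\langle w_t\,\varphi(\kappa_t,z_t)\rangle .$$

The function $\varphi$ is nonnegative and nondecreasing in $\kappa$. Its derivative in $z$ is the maximizer $\min\{\alpha\kappa z_+,1/(2M)\}$, which is $\alpha$-Lipschitz and equals $s_t$ at $(\kappa_t,z_t)$. Neither $w$ nor $\kappa$ increases during the phase, and $z_{t+1}=z_t+u_t$. Hence $\Omega_0=0$ and

$$\Omega_{t+1}\le\Omega_t+d_t+\frac{\alpha b}{2\gamma}. \tag{4}$$

The term $d_t$ cancels when (3) and (4) are added. By (1), up to and including the end of the phase,

$$B_t+\Omega_t\le1.1\,b. \tag{5}$$

Now let $t$ be an iteration that is carried out. Then $B_i>b/1.1$ for all $i\le t$, and so $\Omega_i\le b/5$.

Let $\hat z_t$ be $z_t$ clipped to the interval with endpoints $\pm1/(2M\alpha\kappa_t)$. Then $s_t(x,y)=\alpha\kappa_t(\hat z_t)_+$ and $s_t(x,-y)=\alpha\kappa_t(-\hat z_t)_+$. Evaluating the maximum gives

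$$\varphi(\kappa_t,z_t)=\frac{\alpha\kappa_t(\hat z_t)_+^2}2+\frac{(z_t-\hat z_t)_+}{2M}\ \ge\ \frac{s_tz_t}2 .$$

Consequently

$$k_t:=\langle w_t\kappa_t(\hat z_t)_+^2\rangle\le\frac{0.4\,b}\alpha,\qquad \langle w_t(z_t-\hat z_t)_+\rangle\le0.4Mb,\qquad \langle w_ts_tz_t\rangle\le0.4\,b. \tag{6}$$

*Step 3: the edge of the vote.* Expanding $w_{i+1}z_{i+1}=w_i(1-s_i)(z_i+u_i)$ yields

$$\langle w_{i+1}z_{i+1}\rangle-\langle w_iz_i\rangle=r_i+(M-1)d_i-\langle w_is_iz_i\rangle .$$

The update of $B$ says that $r_i=B_i+M(B_{i+1}-B_i)-\zeta b/\gamma$. By (4) and (1), $\sum_{i<t}d_i\ge-b/20$. Summing over $i<t$ gives

$$\langle w_tz_t\rangle\ge tb\Big(\frac1{1.1}-\frac1{6000}-0.4\Big)-\frac{Mb}{11}-\frac{Mb}{20}.$$

With the second bound of (6),

$$\langle w_t\hat z_t\rangle\ge\frac{tb}2-Mb. \tag{7}$$

*Step 4: the change of $V$.* We omit the index $t$ where possible and put $p:=\frac12+\theta$.

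If $\hat z>0$, then $v$ is multiplied by $(1-s)^{(1-\theta)/2}\le1-\frac{1-\theta}2s$, where $s=\alpha\kappa\hat z$. If $\hat z<0$, let $s=\alpha\kappa|\hat z|$, so that $s\le\alpha T\le\theta/2$. Then $v$ is multiplied by

$$(1-s)^{-(1+\theta)/2}\le1+\frac{1+\theta}2\cdot\frac s{1-s}\le1+ps .$$

With $\tilde w:=\tau\kappa v$, the two cases combine to

$$V_{t+1}-V_t\le\frac\alpha\tau\Big(-p\,\langle\tilde w\hat z\rangle+\frac{3\theta}2\langle\tilde w\hat z_+\rangle\Big). \tag{8}$$

We have $\tilde w\le w$, with equality wherever $\kappa<1$. So $0\le w-\tilde w\le\kappa w$, and the Cauchy–Schwarz inequality gives

$$-\langle\tilde w\hat z\rangle\le-\langle w\hat z\rangle+\langle w\kappa\hat z_+\rangle\le-\langle w\hat z\rangle+\sqrt{kb/\gamma}.$$

Assume inductively that $V_t\le(1+8\theta^2)U\le16U/9$. Since $\tilde w^2\le\tau v\cdot\kappa w$, the same inequality gives

$$\frac{3\theta}2\langle\tilde w\hat z_+\rangle\le\frac{3\theta}2\sqrt{\tau V_t\,k}\le2\sqrt{kb/\gamma}.$$

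Insert these two bounds and (7) into (8). We have $\alpha b/\tau=\beta^2\theta^2U$, and $3\sqrt{kb/\gamma}\le1.9\,b/\beta$ by (6). Since $\frac12\le p\le1$ and $\beta\le\beta M\le0.08$,

$$V_{t+1}-V_t\le\theta^2U\Big(-\frac{\beta^2t}4+\beta^2M+1.9\beta\Big)\le\theta^2U\Big(2\beta-\frac{\beta^2(2t+1)}8\Big).$$

After $j$ iterations, therefore,

$$V_j\le U\Big(1+\theta^2\Big(2\beta j-\frac{(\beta j)^2}8\Big)\Big)\le(1+8\theta^2)U. \tag{9}$$

This completes the induction within the phase.

*Step 5: the end of the phase.* A short phase ends with $F\le B\le b/1.1$ and $V\le e^{8\theta^2}U$. A full phase ends with $F\le1.1\,b$ by (5). As $\beta T=24$, (9) then gives $V\le e^{-24\theta^2}U$. These are the new values of $b$ and $U$. ∎

**Theorem 1.** *Let the data be $\gamma$-learnable and the base learner $\zeta$-optimal, with $0\le\zeta\le\gamma/2$. There is a nested booster that reaches training error $\varepsilon$ in $O((I+K)/\gamma^2)$ calls and has depth*

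$$O\Big(\Lambda+\frac{\zeta}{\gamma^2}(I+K)\Big).$$

*Proof.* If $\zeta>\gamma/6000$, apply Prop. 2 with edge $\gamma/2$. Otherwise run NestBoost.

Consider any call, preceded by $n_s$ short and $n_f$ full phases, and let $\ell:=\ln(1/W)$. Then $b=1.1^{\,n_f-n_s}$ and $\ln U=\theta^2(8n_s-24n_f)$. From $b\ge\gamma W$ we obtain

$$n_s-n_f\le10.5\,(K+\ell). \tag{10}$$

Prop. 4 and $K\ge1$ now give

$$\ln V\le8\theta^2+8\theta^2(n_s-n_f)-16\theta^2n_f\le92\theta^2(K+\ell)-16\theta^2n_f .$$

The algorithm has not halted, so (2) implies $-2I\le\ln V-\theta\ell$. Since $92\theta\le1/2$ and $92\theta^2K\le I$, it follows that

$$\frac{\theta\ell}2+16\theta^2n_f\le3I .$$

Thus $\ell\le1200\Lambda$ and $n_f=O(I+K)$. By (10), also $n_s=O(I+K)$. Every completed phase makes between $1$ and $T$ calls, which proves termination and the bound on the number of calls.

The weights passed to the base learner have average $c\langle q\rangle\ge cW/2$. Each phase increases $\ln(1/c)$ by at most $4M\alpha T=O(\gamma+\zeta/\gamma^2)$. The depth bound follows because $\gamma(I+K)\le2\Lambda$. ∎

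Nested weights can be turned into actual deletions. The base learner is then only ever called on unweighted subsets.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for $\gamma$-learnable data and $0<\delta\le1/2$. With an exact base learner and*

$$m\ge\gamma^{-6}\,e^{C\Lambda}\ln(|\mathcal H|/\delta),$$

*a discarding booster reaches generalization error $\varepsilon$ with probability at least $1-\delta$. It makes $O((I+K)/\gamma^2)$ calls and retains at least $e^{-C\Lambda}m$ examples.*

*With a $\gamma$-weak learner, a discarding booster reaches the same error and confidence if $m\ge(1/\varepsilon)^{C/\gamma}\ln(|\mathcal H|/\delta)$.*

As $\Lambda\le\ln\frac1{\gamma\varepsilon}$, the first sample size is polynomial in $1/\gamma$, $1/\varepsilon$ and $\ln|\mathcal H|$.

*Proof.* Run NestBoost with target $\varepsilon/2$ and $\zeta:=\gamma^2\theta/30$. Theorem 1 provides a depth bound $L=O(\Lambda)$ and a bound $R=O((I+K)/\gamma^2)$ on the calls. Draw independent uniform numbers $\pi_i\in[0,1]$, once for each example. In place of a weight vector $w$, present the subset $\{i:\pi_i\le w_i\}$. These subsets are nested. Abort if $R$ calls are exceeded or fewer than $e^{-L}m/2$ examples remain.

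For fixed $\mathcal E$, each weight vector is determined by the earlier answers, so at most $R|\mathcal H|^R$ vectors can occur. Put $\Delta:=\zeta e^{-L}/2$. Consider the event that, for all these vectors and all $u\in\{yh:h\in\mathcal H\}\cup\{1\}$, replacing $w$ by the indicator of its subset changes $\langle wu\rangle$ by at most $\Delta$. By Hoeffding's inequality it fails with probability at most

$$2R|\mathcal H|^R(|\mathcal H|+1)\,e^{-2m\Delta^2}.$$

On this event, suppose that all earlier answers were $\zeta$-optimal for the weights. Then the current vector has $W\ge e^{-L}$. Its subset has at least $m(W-\Delta)\ge e^{-L}m/2$ elements, and an exact answer for the subset is within $2\Delta\le\zeta W$ of $F(w)$. By induction all answers are $\zeta$-optimal, and the final training error is at most $\varepsilon/2$.

The output is determined by the answers and by the calls that end short phases. It therefore belongs to a set of at most $(2|\mathcal H|+1)^R$ classifiers that does not depend on $\mathcal E$. The probability that one of them has generalization error more than $\varepsilon/2$ above its training error is at most $(2|\mathcal H|+1)^Re^{-m\varepsilon^2/2}$.

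Since $I+K\le\Lambda^2$, we have $R/\Delta^2\le\gamma^{-6}e^{O(\Lambda)}$ and $\varepsilon^{-2}\le e^{2\Lambda}$. The stated $m$ makes both failure probabilities at most $\delta/2$.

For a $\gamma$-weak learner, use Prop. 2 with edge $\gamma/2$, so that $L=O(I/\gamma)$, and take $\Delta:=\gamma e^{-L}/4$. Each answer then satisfies $\langle w\,yh\rangle\ge\gamma(W-\Delta)-\Delta\ge\gamma W/2$. The rest of the argument is the same. ∎

## 4 Lower bounds

All lower bounds use one family of distributions. Independent noisy copies of the label are the classical hard case for boosting [6]. Learners that withhold such copies for as long as possible are used in [13], and graded heights that hide information from an exact oracle in [14].

**Definition 4.** *A* layered distribution *is given by a bias $\eta\in(0,1)$ and scales $\sigma_1,\dots,\sigma_{n+1}\in\{1,\frac12,\frac14,\dots\}$. Choose a large power of two $Q$ and functions $\chi_j:\mathbb Z_Q\to\{+1,-1\}$ with mean $\sigma_j$.*

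*Draw independently a uniform label $y$, uniform $\omega_1,\dots,\omega_{n+1}\in\mathbb Z_Q$, and signs $\xi_1,\dots,\xi_n$ with mean $\eta$. Put $\xi_{n+1}:=1$. The instance is $x:=(y\xi_j,\omega_j)_{j\le n+1}$.* Layer $j$ *of $\mathcal H$ consists of the classifiers*

$$h_{j,a}(x):=y\xi_j\,\chi_j(\omega_j+a),\qquad a\in\mathbb Z_Q .$$

On every example, the average of $yh_{j,a}$ over $a$ equals $\sigma_j\xi_j$. In particular the distribution is $\sigma_{n+1}$-learnable. Under the data distribution, a classifier of layer $j\le n$ has edge $\sigma_j\eta$, and a classifier of the last layer has edge $\sigma_{n+1}$.

The class-conditional laws $P_+,P_-$ of the first $n$ layers satisfy $\sum\sqrt{P_+P_-}=(1-\eta^2)^{n/2}$. By the Cauchy–Schwarz inequality, any function of these layers has error at least $\frac12\sum\min\{P_+,P_-\}\ge\frac14(1-\eta^2)^n$. Suppose that

$$\eta\le\tfrac12\qquad\text{and}\qquad n\eta^2\le I/2. \tag{11}$$

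Then this error is at least $\varepsilon^{2/3}/4>\varepsilon$, so the booster must obtain a classifier of the last layer.

**Definition 5.** *A* $\nu$-reluctant *learner keeps a number $J$ of open layers and opens layer $1$ at the first call. At each call it opens layer $J+1$, repeatedly, as long as $J\le n$ and no open classifier has edge at least $(1-\nu)\sigma_J\eta$. It then returns an open classifier, chosen without looking at the closed layers.*

**Proposition 5.** *Against a nested booster of depth at most $L$, and for every $m$, a $\nu$-reluctant learner opens the last layer with probability at most $(2L+1)/(\nu\eta n)$.*

*Proof.* Let $O_j$ be the event that layer $j$ is opened. On this event, let $D_j$ be the normalized weights of the call that opens it, and let $\ell_j$ be the value of $\ln(1/W)$ at that call.

Both $O_j$ and $D_j$ are determined by the labels, the booster's random choices and the layers before $j$. So for $j\le n$, the mean $X_j$ of $\xi_j$ under $D_j$ has conditional expectation $\eta$ given $O_j$.

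On $O_{j+1}$, all classifiers of layer $j$ have edge less than $(1-\nu)\sigma_j\eta$ under $D_{j+1}$. Averaging over the layer shows that $\xi_j$ has mean less than $(1-\nu)\eta$ under $D_{j+1}$. By Prop. 1,

$$X_j-(1-\nu)\eta\le2(\ell_{j+1}-\ell_j).$$

At most one $j\le n$ has $O_j$ without $O_{j+1}$, and for it the left side is at most $1$. Hence

$$\sum_{j\le n}\mathbf 1_{O_j}\big(X_j-(1-\nu)\eta\big)\le2L+1 .$$

The expectation of the sum is $\nu\eta\sum_{j\le n}\Pr(O_j)\ge\nu\eta n\Pr(O_{n+1})$. ∎

**Proposition 6.** *In the same setting, fix the distribution, $L$ and $\iota>0$. With probability tending to $1$ as $m\to\infty$, at the end of every call the edge of every closed classifier exceeds its edge under the data distribution by at most $\iota$.*

*Proof.* Mark the first call. Also mark each call at which $\ln(1/W)$ has grown by more than $\iota/4$ since the last marked call. At most $1+4L/\iota$ calls are marked.

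At the end of a marked call, condition on the labels, the booster's random choices and the open layers. This fixes the weights, while the closed layers keep their original distribution. No normalized weight exceeds $e^L/m$. By Hoeffding's inequality, some closed classifier is more than $\iota/2$ above its mean with probability at most $|\mathcal H|\exp(-\iota^2me^{-L}/8)$.

Before the next marked call, edges change by at most $\iota/2$, by Prop. 1. A union bound over the marked calls completes the proof. ∎

**Theorem 2.** *For each of the following claims there are a finite class $\mathcal H$, a $\gamma$-learnable distribution and a base learner of the stated type, such that every successful nested booster of depth at most $L$ satisfies the claim.*

*(a) For a $\gamma$-weak learner, with $|\mathcal H|=O(I/\gamma^2)$ and any $m$: $\;L\ge I/(64\gamma)-1/2$. In particular, a discarding booster needs $m\ge\frac12(1/\varepsilon)^{1/(64\gamma)}$ examples.*

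*(b) For a $\zeta$-optimal learner with $0<\zeta\le\gamma/2$ and large $m$: $\;L\ge\zeta I/(256\gamma^2)-1/2$.*

*(c) For an exact learner and large $m$: $\;L\ge\ln\frac1{24\varepsilon}$.*

*(d) For an exact learner, $K\ge5I$ and large $m$: $\;L\ge\sqrt{IK}/72-1/2$.*

*Proof.* (a) Let $\eta:=2\gamma$ and $n:=\lfloor I/(8\gamma^2)\rfloor\ge I/(16\gamma^2)$, so that (11) holds. Let all scales be $1$. Each layer is then a single classifier, and the last one equals the label.

The learner returns the first classifier with edge at least $\gamma$. It is $\gamma$-weak and $\frac12$-reluctant. Prop. 5 gives $\frac12\le(2L+1)/(\gamma n)$, which implies the bound on $L$. For a discarding booster one can take $L=\ln m$.

In the remaining parts the reluctant learner returns a best open classifier. We show that all its answers are admissible with probability tending to $1$. The actual base learner gives the same answers as long as they are admissible, and optimal ones from then on. For large $m$, a successful booster therefore reaches error $\varepsilon$ against the reluctant learner with probability at least $1/4$. We may assume that $L$ is below the claimed bound, so Prop. 6 applies uniformly.

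(b) Take $\eta$ and $n$ as in (a), and $\sigma_j:=1$ for $j\le n$. Choose $\sigma_{n+1}\in[\gamma,2\gamma)$ and $\nu:=\zeta/(4\gamma)$. While some layer is closed, the answer has edge at least $2\gamma-\zeta/2$. By Prop. 6 with $\iota:=\zeta/2$, closed classifiers have edge at most $2\gamma+\zeta/2$. So the answers are $\zeta$-optimal. Prop. 5 gives $2L+1\ge n\zeta/8$, which proves the claim.

(c) Take $n:=1$, $\eta:=1-4\varepsilon$, $\sigma_1:=1$, $\sigma_2:=1/4$ and $\nu:=1/4$. Suppose that all calls have $W\ge24\varepsilon$. With probability tending to $1$, the classifier of layer $1$ misclassifies at most $3\varepsilon m$ training examples. Its edge is then always at least $1-6\varepsilon/W\ge3/4$. Layer $2$ stays closed, and the answers are optimal by Prop. 6 with $\iota:=1/4$. Every function of layer $1$ has error at least $2\varepsilon$, so the booster fails.

(d) Let $n:=\lfloor K/2\rfloor$ and $\eta:=\sqrt{I/(2n)}$. Since $K\ge5I>20$, we have $n\ge0.4K\ge2I$, so (11) holds. Choose

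$$\sigma_j:=2^{-j}\ \ (j\le n),\qquad \eta\,2^{-n-2}<\sigma_{n+1}\le\eta\,2^{-n-1},\qquad \nu:=\tfrac14 .$$

The distribution is $\gamma$-learnable, because $\sigma_{n+1}>2^{-K/2}/(4\sqrt K)\ge e^{-K}$.

While $J\le n$, the answer has edge at least $\frac34\sigma_J\eta$. Closed classifiers have edge at most $\frac12\sigma_J\eta$ under the data distribution. By Prop. 6 with $\iota:=\sigma_n\eta/4$, all answers are optimal. Prop. 5 gives

$$2L+1\ge\frac{n\eta}{16}\ge\frac{\sqrt{IK/5}}{16},$$

and the claim follows. ∎

**Corollary 2.** *The optimal depth is $\Theta(I/\gamma)$ for $\gamma$-weak learners and $\Theta(\Lambda)$ for exact learners. For $\zeta$-optimal learners with $0\le\zeta\le\gamma/2$ and $\varepsilon\le\gamma$, it is $\Theta\big((1+\zeta/\gamma^2)I\big)$.*

*Proof.* The upper bounds are Prop. 2 and Theorem 1 with target $\varepsilon/2$. The counting argument in the proof of Corollary 1 carries them over to the generalization error for large $m$. Note that $\varepsilon\le\gamma$ means $K\le I$.

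An exact learner is both $\gamma$-weak and $\zeta$-optimal, so parts (c) and (d) of Theorem 2 apply to all three types. Part (c) gives $L>1$ and $L=\Omega(I)$, which absorbs the additive constants in the other parts. It also gives $L=\Omega(\Lambda)$ if $K<5I$, and part (d) does so otherwise. Parts (a) and (b) supply the remaining terms. ∎

The distribution of part (b) also shows why a new algorithm is needed. Run AdaBoost on it with exact probabilities and an exact base learner. It selects the $n$ independent classifiers one after another, each with edge $2\gamma$. Every step multiplies the probability of the misclassified examples by $1/(1-2\gamma)$. Any nested rescaling of its weights therefore has depth at least $2\gamma n=\Omega(I/\gamma)$. The two local error rates of each classifier are equal here, so Ada²Boost behaves identically [2, Theorem 1].

## 5 Conclusions

Whether boosting can work by discarding examples alone depends on the precision of the base learner. A mere edge guarantee forces a sample size exponential in $1/\gamma$. With a learner that finds the best classifier, a polynomial sample suffices, with at most a logarithmic factor more calls than in AdaBoost's bound. The optimal size of the innermost PN space has been determined in both cases, up to the constant in the exponent. For $\varepsilon\le\gamma$, a polynomial fraction of the data can be retained exactly when the optimization error is $O(\gamma^2)$.

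The results are worst-case statements with unoptimized constants, and no experiments are reported. Only the inputs of the base learner are nested, as NestBoost still evaluates the returned classifiers on all examples. Two questions remain open. The first is whether a linear vote, which NestBoost's output is not, can attain the same depth. The second concerns $\varepsilon$ much larger than $\gamma$, where the terms in $\zeta$ of the upper and lower bounds differ by a factor of $\ln\frac1{\gamma\varepsilon}/\ln\frac1\varepsilon$.
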